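\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Extension of Gaussian Processes]{Extension of Gaussian Processes with Lipschitz Sample Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    We ask how much sample path regularity survives when a Gaussian process is extended, as a Gaussian process, to a larger index set.
    We prove that a Gaussian process with Lipschitz sample paths on a subset of a bounded separable metric space always has a Gaussian extension whose sample paths are H\"older continuous of every order below \( 1/2 \).
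    The threshold \( 1/2 \) is optimal, even for compact spaces, and in general no bounded linear operator on sample paths produces such an extension.
    As a consequence, every Gaussian process with bounded uniformly continuous sample paths on a subset of a separable metric space has a Gaussian extension of the same kind.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let \( X \subseteq \R^T \) be a reproducing kernel Banach space, that is, a Banach space of functions with continuous point evaluations, and let \( S \subseteq T \) be non-empty.
Karvonen and S{\o}rensen~\cite{karvonen2026} recently characterized the Gaussian processes that have a modification with sample paths in \( X \), provided that \( X \) is separable.
Their proof passes from \( X \) to the restriction \( X(S) = \{ x|_S : x \in X \} \), equipped with the quotient norm.
A Gaussian process with sample paths in \( X \) clearly restricts to one with sample paths in \( X(S) \).

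This suggests the converse question.
If a centered Gaussian process \( \xi \) over \( S \) has sample paths in \( X(S) \), then each path extends to an element of \( X \).
\emph{Can the extensions be chosen to form a Gaussian process, and if not, how much regularity has to be given up?}
We call a centered Gaussian process over \( T \), on any probability space, a \emph{Gaussian extension} of \( \xi \) if the two covariance functions agree on \( S \times S \).

Nothing is lost in two classical situations.
The first is that of a bounded linear extension operator \( X(S) \to X \), which exists for Hilbert spaces by the work of Aronszajn~\cite{aronszajn1950}.
The second is that of a separable space of non-trivial type.
Here one extends the paths by a measurable selection and projects onto the first Gaussian chaos; the projection is bounded on \( L^2(\Omega;X) \) by Pisier's \( K \)-convexity theorem~\cite{pisier1982}.

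Neither argument covers the most basic extension theorem for functions.
For a metric space \( (T,d) \) of diameter at most one and \( \alpha \in (0,1] \), let \( C^{0,\alpha}(T) \) be the reproducing kernel Banach space with norm
\begin{equation*}
    \| x \|_\alpha = \max \left\{ \sup_{t \in T} |x(t)|, \ \sup_{t \neq t'} \frac{|x(t)-x(t')|}{d(t,t')^\alpha} \right\}.
\end{equation*}
McShane~\cite{mcshane1934} proved that the restriction of the Lipschitz space \( C^{0,1}(T) \) is \( C^{0,1}(S) \).
His extension is an infimum over \( S \) and destroys Gaussianity.
Linear extension operators were constructed by Johnson, Lindenstrauss, and Schechtman~\cite{johnson1986} for subsets of finite-dimensional normed spaces, and by Lee and Naor~\cite{lee2005} for doubling subsets and several other classes.
Without such geometric assumptions, one can project the pathwise extension orthogonally onto the closed span of \( \xi \), as in Mendel~\cite{mendel2018}.
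The resulting Gaussian extension is Lipschitz in mean square, which on a general metric space says nothing about its sample paths.
For closed \( S \), Dugundji's operator~\cite{dugundji1951} gives continuous sample paths, but no modulus of continuity.

In this paper, we determine the critical H\"older exponent in McShane's theorem for Gaussian processes.
It turns out to be that of Brownian motion.
The following statement collects Theorems~\ref{thm:extension} and~\ref{thm:sharpness}.
We write
\begin{equation*}
    \osc_r(x) = \sup \{ |x(t)-x(t')| : d(t,t') \leq r \}.
\end{equation*}

\begin{theorem} \label{thm:main}
    Let \( (T,d) \) be a separable metric space of diameter at most one, let \( S \subseteq T \) be non-empty, and let \( \xi : S \times \Omega \to \R \) be a centered Gaussian process with sample paths in \( C^{0,1}(S) \).
    \begin{enumerate}
        \item There is a centered Gaussian process \( \eta : T \times \Omega \to \R \) with sample paths in \( C^{0,\alpha}(T) \) for all \( \alpha < 1/2 \) such that \( \eta_s = \xi_s \) almost surely for all \( s \in S \).
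        Moreover, for a universal constant \( C \),
        \begin{equation} \label{eq:main}
            \E \osc_r(\eta) \leq C \sqrt{r} \, \log^6(e/r) \, \E \| \xi \|_1, \qquad \forall r \in (0,1].
        \end{equation}

        \item One can choose \( T \) compact, \( S \) closed, and \( \xi \) such that no Gaussian extension of \( \xi \) has sample paths in \( C^{0,\alpha}(T) \) for any \( \alpha > 1/2 \).
        For the same \( S \) and \( T \), there is no bounded linear extension operator \( C^{0,1}(S) \to C^{0,\alpha}(T) \) for any \( \alpha > 0 \).
    \end{enumerate}
\end{theorem}

\begin{remark}
    The estimate \eqref{eq:main} involves neither a dimension nor the metric entropy of \( S \) or \( T \), and it is optimal up to the logarithm (Remark~\ref{rem:modulus}).
    We do not know whether the exponent \( \alpha = 1/2 \) can always be attained.
\end{remark}

The model for our proof is the extension of Lipschitz maps into the unit ball of \( \ell^1 \).
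The Mazur map sends this ball into a Hilbert space and is \( 1/2 \)-H\"older, maps of this kind extend by a theorem of Minty~\cite{minty1970}, and the inverse Mazur map is Lipschitz; see \cite{benyamini2000,kalton2004}.
A Gaussian process has no coordinates of which to take square roots, and most of our work goes into finding a substitute.
In Section~\ref{sec:complexity} we recast Talagrand's majorizing measure theorem~\cite{talagrand1987} as a bound on a sum of \emph{squares} of translation-invariant metrics, one for each scale.
In Section~\ref{sec:denoising} we construct a nonlinear map that extracts from a vector the part that is visible at a given scale.
Its remainder is Lipschitz in the corresponding metric, and its range has small entropy.
In Section~\ref{sec:finite} the first property is used to enter a Hilbert space, and the second to return to a Gaussian process with regular sample paths.

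Several of the tools come from other areas.
The map in Section~\ref{sec:denoising} is built from the \( Q \)-aggregation estimator of Dai, Rigollet, and Zhang~\cite{dai2012}, and we bound its entropy by the Gaussian shift argument known from the dual Sudakov inequality \cite[Section~3.3]{ledoux1991}.
Lemma~\ref{lem:manifold} is the construction of stable approximation manifolds by Cohen, DeVore, Petrova, and Wojtaszczyk~\cite{cohen2022}.
The counterexample adapts the discrete cubes used for vector-valued maps by Johnson and Lindenstrauss~\cite{johnson1984}, Lang~\cite{lang1999}, and Naor~\cite{naor2001}.
We are not aware of an earlier result that gives a Gaussian extension with any universal modulus of continuity of the sample paths.

\section{Preliminaries}
\label{sec:preliminaries}

This section collects the known results on which the proofs depend.
Throughout the paper, \( C \) denotes a universal constant whose value may change between occurrences, and \( \E \) denotes expectation.
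Unless otherwise specified, \( H \) is a finite-dimensional real Hilbert space with inner product \( \langle \cdot,\cdot \rangle \) and norm \( |\cdot| \), and \( g \) is a standard Gaussian vector in \( H \).
No constant depends on the dimension of \( H \).
We set \( B(a) = \{ x \in H : |x| \leq a \} \) and write \( N(\Gamma,\tau) \) for the least number of closed balls of radius \( \tau \), with arbitrary centers, that cover \( \Gamma \subseteq H \).

The first part of the next theorem is due to Kirszbraun~\cite{kirszbraun1934} and the second to Minty~\cite{minty1970}.

\begin{theorem} \label{thm:hilbert:extension}
    Let \( f \) map a subset of a metric space \( T \) into an arbitrary Hilbert space.
    \begin{enumerate}
        \item If \( T \) is a Hilbert space and \( f \) is Lipschitz, then \( f \) extends to \( T \) with the same Lipschitz constant.
        \item If \( f \) is \( 1/2 \)-H\"older, then \( f \) extends to \( T \) with the same \( 1/2 \)-H\"older constant.
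    \end{enumerate}
\end{theorem}

The following consequence is contained in \cite[Section~4]{cohen2022}.
We include the short proof.

\begin{lemma} \label{lem:manifold}
    For every finite non-empty \( F \subseteq H \) there is a \( 2 \)-Lipschitz map \( G : H \to H \) that fixes each point of \( F \) and satisfies
    \begin{equation*}
        \log N(G(B(a)),\tau) \leq C \log(1+\# F) \log(1+4a/\tau), \qquad \forall a,\tau > 0.
    \end{equation*}
\end{lemma}
\begin{proof}
    The Johnson--Lindenstrauss lemma~\cite{johnson1984} provides \( n \leq C \log(1+\# F) \) and \( f : F \to \R^n \) with \( |x-x'|/2 \leq |f(x)-f(x')| \leq |x-x'| \).
    By Theorem~\ref{thm:hilbert:extension}, \( f \) extends to a \( 1 \)-Lipschitz map \( H \to \R^n \) and \( f^{-1} \) to a \( 2 \)-Lipschitz map \( \R^n \to H \).
    Let \( G \) be their composition.
    The estimate holds because a ball of radius \( a \) in \( \R^n \) is covered by at most \( (1+4a/\tau)^n \) balls of radius \( \tau/2 \).
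\end{proof}

We use the majorizing measure theorem~\cite{talagrand1987} in the following form; see \cite[Theorem~2.10.1]{talagrand2021}.

\begin{theorem}[Talagrand] \label{thm:Talagrand}
    For every finite non-empty \( D \subseteq H \) there are non-empty subsets \( D_n \subseteq D \) with \( \# D_n \leq 2^{2^n} \) such that
    \begin{equation*}
        \max_{u \in D} \sum_{n=0}^\infty 2^{n/2} \dist(u,D_n) \leq C \, \E \max_{u \in D} \langle g,u \rangle.
    \end{equation*}
\end{theorem}

Four standard facts will be used repeatedly; see \cite{bogachev1998,ledoux1991}.
By Fernique's theorem, the supremum of the absolute values of countably many jointly Gaussian variables is integrable if it is almost surely finite.
For \( u_1,\dots,u_k \in B(1) \) we have \( \E \max_i |\langle g,u_i \rangle| \leq \sqrt{2 \log(2k)} \).
A \( 1 \)-Lipschitz real function of \( g \) has variance at most one.
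Finally, let \( g' \) be an independent copy of \( g \), let \( \beta \in [0,1] \), and let \( f : H \to H \) satisfy \( \E f(g) = 0 \).
Expansion in Hermite polynomials shows that
\begin{equation} \label{eq:OU}
    \E \left| \E \left[ f\bigl(\beta g + \sqrt{1-\beta^2}\, g'\bigr) \,\middle|\, g \right] \right|^2 \leq \beta^2 \, \E |f(g)|^2.
\end{equation}

The last result of this section is a variant of Dudley's chaining bound.

\begin{lemma} \label{lem:chaining}
    Let \( \epsilon > 0 \) and \( \Lambda \geq 1 \), and suppose that a non-empty set \( \Gamma \subseteq H \) satisfies \( \log N(\Gamma,\epsilon/\theta) \leq \Lambda^2 \theta \) for all \( \theta \geq 1 \).
    Then
    \begin{equation*}
        M = \sup_{z,z' \in \Gamma} \frac{|\langle g,z-z' \rangle|}{|z-z'|+\epsilon}
    \end{equation*}
    has mean at most \( C\Lambda \) and variance at most one.
\end{lemma}
\begin{proof}
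    The variance bound holds because \( M \) is a \( 1 \)-Lipschitz function of \( g \).
    For \( i \geq 0 \), choose \( \pi_i : \Gamma \to H \) with at most \( \exp(2^i \Lambda^2) \) values and \( |\pi_i z - z| \leq 2^{-i}\epsilon \).
    The difference \( \pi_{i+1}z - \pi_i z \) has at most \( \exp(3 \cdot 2^i \Lambda^2) \) values, all of norm at most \( 2^{1-i}\epsilon \).
    Hence \( M' = \sup_{z} |\langle g, z-\pi_0 z \rangle| \) satisfies
    \begin{equation*}
        \E M' \leq C \sum_{i=0}^\infty 2^{-i/2} \Lambda \epsilon \leq C \Lambda \epsilon.
    \end{equation*}
    Let \( M'' \) be the maximum of \( |\langle g,u \rangle|/|u| \) over the non-zero vectors \( u = \pi_0 z - \pi_0 z' \), or zero if there are none.
    Then \( \E M'' \leq C\Lambda \) and \( |\langle g,z-z' \rangle| \leq 2M' + M''(|z-z'|+2\epsilon) \).
\end{proof}

\section{Complexity Functionals}
\label{sec:complexity}

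We measure the complexity of a vector by the cost of describing it up to a small error.
It is essential that the cost be subadditive, and we therefore work on a group.

\begin{definition} \label{def:complexity}
    Let \( Y \) be a countable additive subgroup of \( H \) that spans \( H \).
    An even subadditive function \( \ell : Y \to [0,\infty) \) is called a \emph{code length} if \( \ell(0) = 0 \) and
    \begin{equation} \label{eq:Kraft}
        \sum_{y \in Y} e^{-\ell(y)} \leq 2.
    \end{equation}
    The associated \emph{complexity functional} is
    \begin{equation*}
        \rho : H \to [0,\infty), \qquad x \mapsto \min_{y \in Y} \sqrt{|x-y|^2 + \ell(y)}.
    \end{equation*}
\end{definition}

By \eqref{eq:Kraft}, at most \( 2e^k \) elements of \( Y \) satisfy \( \ell(y) \leq k \).
Thus the minimum is attained, and the sublevel sets \( E_b = \{ x \in H : \rho(x) \leq b \} \) satisfy
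\begin{equation} \label{eq:sublevel}
    N(E_b,b) \leq 2 e^{b^2}, \qquad \forall b > 0.
\end{equation}
The functional \( \rho \) is even and \( \rho(x) \leq |x| \).
It is subadditive by the triangle inequality in \( \R^2 \), because \( \sqrt{\ell} \) is subadditive.

\begin{proposition} \label{prop:complexity}
    Let \( D \) be a finite set that spans \( H \), and suppose that \( \E \max_{u \in D} |\langle g,u \rangle| \leq 1 \).
    Then there is a code length whose complexity functional satisfies
    \begin{equation} \label{eq:square:sum}
        \sum_{j \in \mathbb{Z}} 2^{-j} \rho(2^j r u)^2 \leq C r, \qquad \forall u \in D, \ r > 0.
    \end{equation}
\end{proposition}
\begin{proof}
    Let \( Y \) be the group generated by \( D \), and let \( (D_n) \) be as in Theorem~\ref{thm:Talagrand}.
    Since \( D \) is finite, \( D_n = D \) for large \( n \).
    Call a triple \( (n,v,k) \) with \( v \in D_n \) and \( k \in \mathbb{Z} \setminus \{0\} \) a \emph{letter}, and give it the value \( kv \) and the weight \( 3 \cdot 2^n + 2 \log|k| \).
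    Let \( \ell(y) \) be the least total weight of a finite, possibly empty, sequence of letters whose values add up to \( y \).
    The sum of \( \exp(-\text{weight}) \) over all letters is at most
    \begin{equation*}
        \frac{\pi^2}{3} \sum_{n=0}^\infty (2e^{-3})^{2^n} \leq \frac{1}{2}.
    \end{equation*}
    The corresponding sum over all finite sequences is therefore at most two, and \( \ell \) is a code length.

    Fix \( u \in D \) and note that \( |u| = \sqrt{\pi/2} \, \E|\langle g,u \rangle| \leq 2 \).
    Set \( e_n = \dist(u,D_n) \).
    For \( j \geq 0 \), let \( n(j) \) be the least \( n \) with \( 2^j e_n \leq 2^{n/2} \), and let \( v \in D_{n(j)} \) be a point nearest to \( u \).
    For \( 0 \leq t \leq 2^j \), the vector \( y = \lfloor t \rfloor v \) satisfies
    \begin{equation*}
        |tu - y| \leq |u| + 2^j e_{n(j)} \leq 2 + 2^{n(j)/2}
        \qquad \text{and} \qquad
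        \ell(y) \leq 3 \cdot 2^{n(j)} + 2j.
    \end{equation*}
    Hence \( \rho(tu)^2 \leq C(2^{n(j)} + j) \).
    If \( n(j) = n \geq 1 \), then \( 2^{-j} < 2^{-(n-1)/2} e_{n-1} \) by minimality, so the sum of \( 2^{-j} \) over these \( j \) is at most \( 2 \cdot 2^{-(n-1)/2} e_{n-1} \).
    It follows that
    \begin{equation*}
        \sum_{j=0}^\infty 2^{-j} 2^{n(j)} \leq 2 + 4 \sum_{n=1}^\infty 2^{(n-1)/2} e_{n-1} \leq C.
    \end{equation*}
    Using \( \rho(tu) \leq 2t \) for \( j < 0 \), we obtain
    \begin{equation*}
        \sum_{j \in \mathbb{Z}} 2^{-j} \sup_{0 \leq t \leq 2^j} \rho(tu)^2 \leq C.
    \end{equation*}
    To deduce \eqref{eq:square:sum}, choose \( i \in \mathbb{Z} \) with \( 2^{i-1} < r \leq 2^i \) and shift the summation index by \( i \).
\end{proof}

\section{Stable Denoising Maps}
\label{sec:denoising}

Throughout this section, \( \ell : Y \to [0,\infty) \) is a code length with complexity functional \( \rho \), and \( p \geq 2 \) is an integer.
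We set \( \kappa = 1/(p+1) \) and \( A = 2/\kappa \), so that
\begin{equation} \label{eq:parameters}
    \frac{1}{1-\kappa} = 1 + \frac{1}{p}
    \qquad \text{and} \qquad
    \frac{A}{1-\kappa} \leq 9p.
\end{equation}

The set \( E_b \) contains the ball \( B(b) \), and so \eqref{eq:sublevel} has no dimension-free analogue at radii below \( b \).
Replacing \( x \) by a minimizer \( y \) in Definition~\ref{def:complexity} would remove this ball, but the minimizer depends discontinuously on \( x \).
We construct a stable replacement.
For \( h \in H \), let
\begin{equation*}
    \varphi(h) = \inf_\nu \int_Y \left( \kappa |y-h|^2 + A \ell(y) \right) \nu(dy),
\end{equation*}
where \( \nu \) ranges over the finitely supported probability measures on \( Y \) with mean \( h \).
Such measures exist because \( Y \) contains a lattice of full rank.
The function \( \varphi \) is non-negative and even, and \( \varphi(0) = 0 \).
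Translating \( \nu \) shows that
\begin{equation} \label{eq:penalty:shift}
    |\varphi(h+y) - \varphi(h)| \leq A \ell(y), \qquad \forall h \in H, \ y \in Y.
\end{equation}
Moreover,
\begin{equation} \label{eq:penalty:convex}
    \varphi(h) + \kappa |h|^2 = \inf_\nu \int_Y \left( \kappa |y|^2 + A \ell(y) \right) \nu(dy)
\end{equation}
is a finite convex function of \( h \).
For \( z \in H \), set \( J_z(h) = |z-h|^2 + \varphi(h) \).
Then \( J_z(h) - (1-\kappa)|h|^2 \) is convex, so \( J_z \) has a unique minimizer \( \psi(z) \), and
\begin{equation} \label{eq:strong:convexity}
    J_z(h) \geq J_z(\psi(z)) + (1-\kappa) |h-\psi(z)|^2, \qquad \forall h \in H.
\end{equation}
The map \( \psi \) is odd.
It is a \( Q \)-aggregation estimator with dictionary \( Y \), and the second part of the next lemma is an oracle inequality of the type proved in \cite[Theorem~3.1]{dai2012}.
The first part relies on the group structure.

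\begin{lemma} \label{lem:estimator}
    For all \( x,z,z' \in H \) and \( y \in Y \),
    \begin{align}
        |\psi(z) - \psi(z') - y| &\leq (1+1/p) |z-z'-y| + 3\sqrt{p\,\ell(y)}, \label{eq:estimator:stable} \\
        \left( \E |\psi(x+g) - x|^2 \right)^{1/2} &\leq 5\sqrt{p}\, \rho(x) + 3\sqrt{p}. \label{eq:estimator:risk}
    \end{align}
\end{lemma}
\begin{proof}
    Apply \eqref{eq:strong:convexity} to \( J_z \) at \( \psi(z') \) and to \( J_{z'} \) at \( \psi(z) \), and add.
    This gives
    \begin{equation*}
        2(1-\kappa)|\psi(z)-\psi(z')|^2 \leq 2 \langle z-z', \psi(z)-\psi(z') \rangle,
    \end{equation*}
    so \( \psi \) is \( (1+1/p) \)-Lipschitz.
    The function \( h \mapsto J_{z'+y}(h+y) \) has the minimizer \( \psi(z'+y)-y \), and by \eqref{eq:penalty:shift} it differs from \( J_{z'} \) by at most \( A\ell(y) \).
    Adding the two instances of \eqref{eq:strong:convexity} in the same way gives
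    \begin{equation*}
        2(1-\kappa)|\psi(z'+y) - y - \psi(z')|^2 \leq 2A\ell(y).
    \end{equation*}
    Together with \eqref{eq:parameters}, these two estimates prove \eqref{eq:estimator:stable}.

    Next let \( h = \psi(g) \).
    From \( J_g(h) \leq J_g(0) = |g|^2 \) and \eqref{eq:penalty:convex} we obtain
    \begin{equation*}
        (1-\kappa)|h|^2 \leq 2\langle g,h \rangle - \varphi(h) - \kappa|h|^2
        \leq \sup_{y \in Y} \left( 2 \langle g,y \rangle - \kappa|y|^2 - A\ell(y) \right).
    \end{equation*}
    Denote the supremum by \( Z \).
    Because \( 1/A = \kappa/2 \), it follows from \eqref{eq:Kraft} that
    \begin{equation*}
        \E e^{Z/A} \leq \sum_{y \in Y} e^{-\ell(y)} \, \E \exp\left( \kappa \langle g,y \rangle - \frac{\kappa^2}{2}|y|^2 \right) \leq 2.
    \end{equation*}
    By Jensen's inequality \( \E Z \leq A \), and thus \( \E|\psi(g)|^2 \leq 9p \).
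    Finally, if \( y \) attains the minimum defining \( \rho(x) \), then \eqref{eq:estimator:stable} yields
    \begin{equation*}
        |\psi(x+g) - \psi(g) - x| \leq 3|x-y| + 3\sqrt{p\,\ell(y)} \leq 5\sqrt{p}\,\rho(x).
    \end{equation*}
    This proves \eqref{eq:estimator:risk}.
\end{proof}

Define the deterministic map
\begin{equation*}
    R : H \to H, \qquad x \mapsto \E \psi(x+g).
\end{equation*}
Then \( R(0) = 0 \), and \eqref{eq:estimator:stable} holds with \( R \) in place of \( \psi \).
The purpose of averaging over the noise is the following covering estimate.

\begin{lemma} \label{lem:covering}
    Let \( U \subseteq H \) be contained in a closed ball of radius \( r \), and suppose that \( \E|\psi(x+g)-x|^2 \leq \sigma^2 \) for all \( x \in U \).
    Then
    \begin{equation*}
        N(R(U),\tau) \leq 4 \exp(9\sigma^2 r^2/\tau^2), \qquad \forall \tau \in (0,3\sigma].
    \end{equation*}
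\end{lemma}
\begin{proof}
    Set \( \beta = \tau/(3\sigma) \) and \( \psi_\beta(z) = \E \psi(z+\sqrt{1-\beta^2}\,g) \), and let \( \gamma_x \) be the distribution of \( x+\beta g \).
    For \( x \in U \), inequality \eqref{eq:OU} gives
    \begin{equation*}
        \E|\psi_\beta(x+\beta g) - R(x)|^2 \leq \beta^2 \, \E|\psi(x+g)-R(x)|^2 \leq \beta^2\sigma^2 = \tau^2/9.
    \end{equation*}
    By Chebyshev's inequality, \( W_x = \{ z \in H : |\psi_\beta(z)-R(x)| < \tau/2 \} \) satisfies \( \gamma_x(W_x) \geq 1/2 \).
    If \( x_0 \) is the center of the ball, the Cauchy--Schwarz inequality yields
    \begin{equation*}
        \frac{1}{4} \leq \gamma_{x_0}(W_x) \int_H \left( \frac{d\gamma_x}{d\gamma_{x_0}} \right)^2 d\gamma_{x_0}
        = \gamma_{x_0}(W_x) \, e^{|x-x_0|^2/\beta^2}
        \leq \gamma_{x_0}(W_x) \, e^{r^2/\beta^2}.
    \end{equation*}
    The sets \( W_x \) and \( W_{x'} \) are disjoint when \( |R(x)-R(x')| \geq \tau \).
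    Hence a \( \tau \)-separated subset of \( R(U) \) has at most \( 4e^{r^2/\beta^2} \) points, and a maximal one provides the cover.
\end{proof}

Each application of \( R \) thus reduces the covering radius at an additive cost in entropy.
The Lipschitz constant \( 1+1/p \) allows us to apply it \( p \) times.

\begin{proposition} \label{prop:denoising}
    The \( p \)-fold composition \( Q = R^p \) satisfies \( Q(0) = 0 \) and
    \begin{align}
        |Q(x)-Q(x')-(x-x')| &\leq 10 p^{3/2} \rho(x-x'), && \forall x,x' \in H, \label{eq:Q:stable} \\
        \log N(Q(E_b), 2^{-p}b/\theta) &\leq C p^5 b^2 \theta, && \forall b,\theta \geq 1. \label{eq:Q:entropy}
    \end{align}
\end{proposition}
\begin{proof}
    Iterating \eqref{eq:estimator:stable} for \( R \) and using \( (1+1/p)^p \leq 3 \), we find that
    \begin{equation*}
        |R^i(x)-R^i(x')-y| \leq 3|x-x'-y| + 9p^{3/2}\sqrt{\ell(y)}, \qquad 0 \leq i \leq p, \ y \in Y.
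    \end{equation*}
    Choosing \( y \) to attain \( \rho(x-x') \) gives \eqref{eq:Q:stable}, since \( 4^2+9^2 \leq 10^2 \).
    With \( x' = 0 \), the same choice gives
    \begin{equation*}
        \rho(R^i(x)) \leq |R^i(x)-y| + \sqrt{\ell(y)} \leq 11 p^{3/2} \rho(x).
    \end{equation*}
    By \eqref{eq:estimator:risk}, Lemma~\ref{lem:covering} therefore applies to subsets of \( R^i(E_b) \) with \( \sigma = 60p^2 b \).

    Set \( r_i = b\,(2\theta^{1/p})^{-i} \) and \( N_i = N(R^i(E_b),r_i) \).
    Then \( r_i \leq 3\sigma \) and \( (r_i/r_{i+1})^2 \leq 4\theta \).
    Applying Lemma~\ref{lem:covering} to the part of \( R^i(E_b) \) in each ball of an optimal cover, we get \( N_{i+1} \leq 4 \exp(36\sigma^2\theta) N_i \).
    By \eqref{eq:sublevel},
    \begin{equation*}
        \log N_p \leq \log 2 + b^2 + p(\log 4 + 36\sigma^2\theta) \leq Cp^5b^2\theta.
    \end{equation*}
    Since \( r_p = 2^{-p}b/\theta \), this is \eqref{eq:Q:entropy}.
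\end{proof}

\section{Finite Index Sets}
\label{sec:finite}

Throughout this section, \( (T,d) \) is a finite metric space of diameter at most one, \( S \subseteq T \) is non-empty, and \( \xi \) is a centered Gaussian process over \( S \) with \( \E\|\xi\|_1 = 1 \).
We take \( H \) to be the span of \( \{ \xi_s : s \in S \} \) in \( L^2(\Omega) \).
If \( (h_k) \) is an orthonormal basis of \( H \), then \( g(\omega) = \sum_k h_k(\omega) h_k \) is a standard Gaussian vector, and each \( h \in H \) coincides almost surely with \( \langle g,h \rangle \).
Hence every map \( f : T \to H \) defines a centered Gaussian process \( \langle g,f \rangle \).

We fix the code length that Proposition~\ref{prop:complexity} associates with
\begin{equation*}
    D = \{ \xi_s : s \in S \} \cup \left\{ \frac{\xi_s-\xi_{s'}}{d(s,s')} : s,s' \in S, \ s \neq s' \right\} \subseteq H.
\end{equation*}
For an integer \( p \geq 2 \), let \( Q \) be as in Proposition~\ref{prop:denoising} and set \( L = 20p^{3/2} \).
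The first lemma takes the place of the Mazur map.
In it, \( \xi_s \) is regarded as a vector in \( H \).

\begin{lemma} \label{lem:Mazur}
    There are maps \( a_j : T \to [1,\infty) \) and \( v_j : T \to H \), \( j \geq 0 \), with the following properties.
    \begin{enumerate}
        \item \label{lem:Mazur:bounded}
        For \( t \in T \), we have \( |v_j(t)| \leq L a_j(t) \) and \( \sum_j 2^{-j} a_j(t)^2 \leq C \).

        \item \label{lem:Mazur:Holder}
        For \( t,t' \in T \),
        \begin{equation*}
            \sum_{j=0}^\infty 2^{-j} \left( |a_j(t)-a_j(t')|^2 + L^{-2}|v_j(t)-v_j(t')|^2 \right) \leq C d(t,t').
        \end{equation*}

        \item \label{lem:Mazur:expansion}
        For \( s \in S \), we have \( \xi_s = \sum_j 2^{-j} v_j(s) \), and \( v_j(s) \in Q(E_b) - 2Q(E_b) \) whenever \( b \geq a_j(s) \).
    \end{enumerate}
\end{lemma}
\begin{proof}
    The functionals \( \rho_j(u) = |u| + \rho(2^j u) + \rho(2^{j-1}u) \) are even and subadditive.
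    By Proposition~\ref{prop:complexity},
    \begin{equation} \label{eq:rho:j}
        \sum_{j=0}^\infty 2^{-j} \rho_j(ru)^2 \leq Cr, \qquad \forall u \in D, \ r \in (0,1].
    \end{equation}
    For \( s \in S \), define \( a_j(s) = 1 + \rho_j(\xi_s) \) and
    \begin{equation*}
        v_0(s) = Q(\xi_s), \qquad v_j(s) = Q(2^j\xi_s) - 2Q(2^{j-1}\xi_s), \quad j \geq 1.
    \end{equation*}
    For \( j \geq 1 \), the vector \( v_j(s) \) is unchanged if \( Q \) is replaced by \( Q - \operatorname{id} \).
    Hence \eqref{eq:Q:stable} gives
    \begin{equation*}
        |v_j(s)| \leq L\rho_j(\xi_s)
        \qquad \text{and} \qquad
        |v_j(s)-v_j(s')| \leq L\rho_j(\xi_s-\xi_{s'}).
    \end{equation*}
    The same bounds hold for \( j = 0 \), thanks to the term \( |u| \) in \( \rho_0(u) \).
    Moreover, \( |a_j(s)-a_j(s')| \leq \rho_j(\xi_s-\xi_{s'}) \).
    By \eqref{eq:rho:j}, properties (\ref{lem:Mazur:bounded}) and (\ref{lem:Mazur:Holder}) hold on \( S \).
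    The partial sum \( \sum_{j \leq k} 2^{-j} v_j(s) = 2^{-k}Q(2^k\xi_s) \) differs from \( \xi_s \) by at most \( L2^{-k}\rho(2^k\xi_s) \), which tends to zero by \eqref{eq:rho:j}.
    The second claim in (\ref{lem:Mazur:expansion}) follows from the definitions and \( Q(0)=0 \).

    On \( S \), property (\ref{lem:Mazur:Holder}) says that \( s \mapsto (2^{-j/2}a_j(s), 2^{-j/2}v_j(s)/L)_{j \geq 0} \) is a \( 1/2 \)-H\"older map into the Hilbert space \( \ell^2(\R \oplus H) \).
    Extend it to \( T \) by Theorem~\ref{thm:hilbert:extension}.
    The conditions \( a_j \geq 1 \) and (\ref{lem:Mazur:bounded}) describe a closed convex subset of this space that contains the image of \( S \).
    Composing with the nearest point projection onto this subset, which is \( 1 \)-Lipschitz, completes the proof.
\end{proof}

Outside \( S \), the vectors \( v_j(t) \) need not lie in sets of small entropy.
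We use Lemma~\ref{lem:manifold} to move them into such sets, at the price of a small error on \( S \).

\begin{lemma} \label{lem:approximate}
    For every integer \( p \geq 2 \) there is a map \( f^p : T \to H \) such that the process \( \eta^p = \langle g,f^p \rangle \) satisfies
    \begin{align}
        \E \max_{t \in T} |\eta^p_t| &\leq Cp^{9/2}, \label{eq:approximate:bounded} \\
        \E \osc_{4^{-q}}(\eta^p) &\leq Cq^{9/2}2^{-q} \quad \text{for all integers } q \geq p, \label{eq:approximate:modulus} \\
        \E \max_{s \in S} |\eta^p_s - \xi_s| &\leq Cp^3 2^{-p}. \label{eq:approximate:error}
    \end{align}
\end{lemma}
\begin{proof}
    For \( m \geq 0 \), let \( \Sigma_m = Q(E_{2^{m+1}}) - 2Q(E_{2^{m+1}}) \).
    Applying \eqref{eq:Q:entropy} with \( 6\theta \) in place of \( \theta \) gives
    \begin{equation} \label{eq:Sigma}
        \log N(\Sigma_m, 2^{m-p}/\theta) \leq Cp^5 4^m \theta, \qquad \forall \theta \geq 1.
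    \end{equation}
    Let \( G_m \) be the map that Lemma~\ref{lem:manifold} associates with the origin and the centers of an optimal cover for \( \theta = 1 \).
    Then \( G_m(0) = 0 \) and
    \begin{equation} \label{eq:G:error}
        |G_m(v)-v| \leq 3 \cdot 2^{m-p}, \qquad \forall v \in \Sigma_m.
    \end{equation}
    For \( q \geq p \) and \( \theta \geq 1 \), the set \( \Gamma_m = G_m(B(2^{m+1}L)) \) satisfies
    \begin{equation} \label{eq:Gamma}
        \log N(\Gamma_m, 2^{m-q}/\theta) \leq Cp^5 4^m \log(1+8L2^q\theta) \leq Cq^6 4^m \theta.
    \end{equation}

    Set \( \Gamma_{m,p} = \Gamma_m \cup \Sigma_m \) and \( \Gamma_{m,q} = \Gamma_m \) for \( q > p \).
    By \eqref{eq:Sigma} and \eqref{eq:Gamma}, Lemma~\ref{lem:chaining} applies to \( \Gamma_{m,q} \) with \( \epsilon = 2^{m-q} \) and \( \Lambda = Cq^3 2^m \).
    Denote the resulting random variable by \( M_{m,q} \), and let \( M_q = \sup_m 2^{-m}M_{m,q} \).
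    Then
    \begin{equation} \label{eq:M:mean}
        \E M_q \leq \sup_{m \geq 0} 2^{-m} \E M_{m,q} + \sum_{m=0}^\infty 2^{-m} \, \E|M_{m,q} - \E M_{m,q}| \leq Cq^3
    \end{equation}
    and
    \begin{equation} \label{eq:M:bound}
        |\langle g,z-z' \rangle| \leq 2^m M_q \left( |z-z'| + 2^{m-q} \right), \qquad \forall m \geq 0, \ z,z' \in \Gamma_{m,q}.
    \end{equation}

    Let \( (\chi_m)_{m \geq 0} \) be the partition of unity on \( [1,\infty) \) formed by the piecewise linear hat functions with nodes \( 1,2,4,\dots \) and \( \chi_m(2^m) = 1 \).
    Each \( \chi_m \) is \( 2^{1-m} \)-Lipschitz, and \( \chi_m(a) > 0 \) implies \( 2^{m-1} < a < 2^{m+1} \).
    For \( a \geq 1 \) and \( v \in B(La) \), define
    \begin{equation*}
        \Phi(a,v) = \sum_{m=0}^\infty \chi_m(a) G_m(v),
        \qquad \text{and let} \qquad
        f^p(t) = \sum_{j=0}^\infty 2^{-j} \Phi(a_j(t),v_j(t)),
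    \end{equation*}
    with \( a_j \) and \( v_j \) from Lemma~\ref{lem:Mazur}.
    The series converges in \( H \) because \( |\Phi(a,v)| \leq 2La \).

    If \( \chi_m(a) > 0 \), then \( G_m(v) \) and \( 0 \) belong to \( \Gamma_m \), and \eqref{eq:M:bound} gives
    \begin{equation} \label{eq:G:size}
        |\langle g,G_m(v) \rangle| \leq 5L4^m M_q.
    \end{equation}
    Thus \( |\langle g,\Phi(a,v) \rangle| \leq 20La^2M_p \), and \( |\eta^p_t| \leq CLM_p \) by Lemma~\ref{lem:Mazur}(\ref{lem:Mazur:bounded}).
    In view of \eqref{eq:M:mean}, this proves \eqref{eq:approximate:bounded}.

    Now let also \( a' \geq 1 \) and \( v' \in B(La') \).
    We claim that
    \begin{multline*}
        |\langle g, \chi_m(a)G_m(v) - \chi_m(a')G_m(v') \rangle| \\
        \leq 5L4^mM_q|\chi_m(a)-\chi_m(a')| + 2^mM_q\left( 2|v-v'| + 2^{m-q} \right).
    \end{multline*}
    If one of the two weights vanishes, this follows from \eqref{eq:G:size}.
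    Otherwise both \( G_m(v) \) and \( G_m(v') \) lie in \( \Gamma_m \), and it follows from \eqref{eq:M:bound} and \eqref{eq:G:size}.
    At most four values of \( m \) contribute, and each satisfies \( 2^m \leq 2(a+a') \).
    Hence
    \begin{equation*}
        |\langle g,\Phi(a,v)-\Phi(a',v') \rangle| \leq CM_q (a+a') \left( L|a-a'| + |v-v'| + 2^{-q}(a+a') \right).
    \end{equation*}
    Summing over \( j \) and using the Cauchy--Schwarz inequality together with parts (\ref{lem:Mazur:bounded}) and (\ref{lem:Mazur:Holder}) of Lemma~\ref{lem:Mazur}, we obtain
    \begin{equation*}
        |\eta^p_t - \eta^p_{t'}| \leq CM_q \left( L\sqrt{d(t,t')} + 2^{-q} \right), \qquad \forall t,t' \in T.
    \end{equation*}
    This proves \eqref{eq:approximate:modulus}.

    Finally, let \( s \in S \).
    By Lemma~\ref{lem:Mazur}(\ref{lem:Mazur:expansion}), almost surely
    \begin{equation*}
        \eta^p_s - \xi_s = \sum_{j=0}^\infty 2^{-j} \sum_{m=0}^\infty \chi_m(a_j(s)) \, \langle g, G_m(v_j(s)) - v_j(s) \rangle.
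    \end{equation*}
    In each term with \( \chi_m(a_j(s)) > 0 \), we have \( v_j(s) \in \Sigma_m \) and \( G_m(v_j(s)) \in \Gamma_m \).
    By \eqref{eq:G:error} and \eqref{eq:M:bound} with \( q = p \), the inner product is at most \( 16 \cdot 2^{-p} a_j(s)^2 M_p \) in absolute value.
    Therefore \( |\eta^p_s-\xi_s| \leq C2^{-p}M_p \), which proves \eqref{eq:approximate:error}.
\end{proof}

An exact extension results from using larger values of \( p \) closer to \( S \).

\begin{proposition} \label{prop:finite}
    There is a process \( \eta \) over \( T \) with \( \eta_t \in H \) for \( t \in T \) and \( \eta_s = \xi_s \) almost surely for \( s \in S \) such that
    \begin{equation} \label{eq:finite}
        \E \sup_{t} |\eta_t| \leq C
        \qquad \text{and} \qquad
        \E \osc_r(\eta) \leq C\sqrt{r}\,\log^6(e/r), \quad \forall r \in (0,1].
    \end{equation}
\end{proposition}
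\begin{proof}
    For \( p \geq 2 \), set \( \Delta^p = \eta^{p+1}-\eta^p \) and \( w_p(t) = \max\{0, 1-4^{p+1}\dist(t,S)\} \).
    Let \( Z_p \) be the maximum of \( |\Delta^p_t| \) over the points with \( w_p(t) > 0 \).
    Every such point is within \( 4^{-p-1} \) of \( S \).
    Hence \eqref{eq:approximate:modulus} with \( q = p+1 \) and \eqref{eq:approximate:error} give \( \E Z_p \leq Cp^{9/2}2^{-p} \).
    Thus
    \begin{equation*}
        \eta_t = \eta^2_t + \sum_{p=2}^\infty w_p(t)\Delta^p_t
    \end{equation*}
    converges almost surely and in \( L^1(\Omega) \) to an element of \( H \), and the first estimate follows from \eqref{eq:approximate:bounded}.
    On \( S \) the series telescopes, so \( \eta_s = \xi_s \) by \eqref{eq:approximate:error}.

    Let \( q \geq 2 \) and \( d(t,t') \leq 4^{-q} \).
    The increment of \( w_p\Delta^p \) between \( t \) and \( t' \) is at most \( 2Z_p \).
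    It vanishes if \( w_p(t) = w_p(t') = 0 \).
    Otherwise we may assume that \( w_p(t) > 0 \), and then it is also bounded by
    \begin{equation*}
        |w_p(t)-w_p(t')|\,|\Delta^p_t| + |\Delta^p_t-\Delta^p_{t'}| \leq 4^{p+1-q}Z_p + \osc_{4^{-q}}(\Delta^p).
    \end{equation*}
    Using the first bound for \( p \geq q \) and the second for \( p < q \), we get
    \begin{equation*}
        \E \osc_{4^{-q}}(\eta) \leq Cq^{11/2}2^{-q} + C\sum_{p<q} p^{9/2}2^{p-2q} + C\sum_{p \geq q} p^{9/2}2^{-p} \leq Cq^{11/2}2^{-q}.
    \end{equation*}
    This implies the second estimate for \( r \leq 1/16 \).
    For larger \( r \) it follows from the first.
\end{proof}

\section{McShane's Theorem}
\label{sec:McShane}

We now prove the two parts of Theorem~\ref{thm:main}.
Since the constants in Proposition~\ref{prop:finite} do not depend on the index set, the first part follows by weak compactness.

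\begin{theorem} \label{thm:extension}
    Let \( (T,d) \) be a separable metric space of diameter at most one, and let \( \xi : S \times \Omega \to \R \) be a centered Gaussian process over a non-empty subset \( S \subseteq T \) with sample paths in \( C^{0,1}(S) \).
    Then there is a centered Gaussian process \( \eta : T \times \Omega \to \R \) that satisfies \eqref{eq:main}, has sample paths in \( C^{0,\alpha}(T) \) for all \( \alpha < 1/2 \), and agrees with \( \xi \) almost surely at each point of \( S \).
\end{theorem}
\begin{proof}
    By Fernique's theorem \( \E\|\xi\|_1 \) is finite, and we may assume that it equals one.
    Let \( \mathcal{H} \) be the closed span of \( \{\xi_s : s \in S\} \) in \( L^2(\Omega) \).
    Choose a countable dense set \( T_0 \subseteq T \) such that \( T_0 \cap S \) is dense in \( S \), and exhaust \( T_0 \) by an increasing sequence of finite sets that meet \( S \).
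    After rescaling, Proposition~\ref{prop:finite} gives for each of these sets a process with values in \( \mathcal{H} \) that agrees with \( \xi \) at the points of \( S \) and satisfies \eqref{eq:finite}.

    For fixed \( t \in T_0 \), the values of these processes are bounded in \( L^1(\Omega) \), and hence in \( \mathcal{H} \) because they are Gaussian.
    Along a diagonal subsequence they converge weakly to some \( \eta_t \in \mathcal{H} \) for every \( t \in T_0 \).
    When the suprema are restricted to a fixed finite subset of \( T_0 \), the expectations in \eqref{eq:finite} are continuous convex functions on a finite power of \( \mathcal{H} \), and so they are weakly lower semicontinuous.
    By monotone convergence, \eqref{eq:finite} holds for \( \eta \) on \( T_0 \).
    On this set,
    \begin{equation*}
        \|\eta\|_\alpha \leq \sup_{t} |\eta_t| + \sum_{k=0}^\infty 2^{(k+1)\alpha} \osc_{2^{-k}}(\eta),
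    \end{equation*}
    and the right-hand side is integrable for \( \alpha < 1/2 \).

    Outside a single null set, the paths of \( \eta \) are therefore \( \alpha \)-H\"older on \( T_0 \) for all \( \alpha < 1/2 \).
    Extend them to \( T \) by continuity, and set \( \eta = 0 \) on the null set.
    Each \( \eta_t \) is an almost sure limit of elements of the Gaussian space \( \mathcal{H} \), so it belongs to \( \mathcal{H} \), and \( \eta \) is a centered Gaussian process.
    By continuity, \eqref{eq:main} passes from \( T_0 \) to \( T \), and the identity \( \eta_s = \xi_s \) passes from \( T_0 \cap S \) to \( S \).
\end{proof}

The second part rests on the following construction.
The factor \( O(n) \) serves to turn bounds on sample paths into bounds on a map with values in \( \R^n \).

\begin{example} \label{ex:cube}
    Let \( n \geq 1 \) and \( \lambda,\delta \in (0,1] \) satisfy \( n\lambda\delta \geq 1 \).
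    For \( x \in \{-1,1\}^n \), let \( x^i \) be obtained by changing the sign of the \( i \)th coordinate.
    Join \( x \) to each \( x^i \) by an edge of length \( \delta \), and to a new vertex \( \bar{x} \) by an edge of length \( \lambda \).
    Let \( V \) be the vertex set of this graph and \( d_V \) its path metric.
    Equip the compact space \( T_n = O(n) \times V \) with
    \begin{equation*}
        d_n((U,z),(U',z')) = \min\{ 1, \|U-U'\| + d_V(z,z') \},
    \end{equation*}
    where \( \|\cdot\| \) is the operator norm, and let \( S_n \) consist of the points \( (U,\bar{x}) \).
    For a standard Gaussian vector \( g \) in \( \R^n \), define
    \begin{equation*}
        \xi^n(U,\bar{x}) = \frac{1}{n} \langle g,Ux \rangle.
    \end{equation*}
    If \( x \) and \( x' \) differ in \( k \geq 1 \) coordinates, then
    \begin{equation*}
        \frac{|x-x'|}{\sqrt{n}} = 2\sqrt{\frac{k}{n}} \leq \lambda + \frac{k}{n\lambda} \leq 2\lambda + k\delta = d_V(\bar{x},\bar{x}').
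    \end{equation*}
    Since also \( |\xi^n| \leq |g|/\sqrt{n} \), it follows that \( \|\xi^n\|_1 \leq 2|g|/\sqrt{n} \).
\end{example}

We recall Enflo's inequality~\cite{enflo1969}: every map \( c \) from \( \{-1,1\}^n \) into a Hilbert space satisfies
\begin{equation} \label{eq:Enflo}
    \sum_x |c(x)-c(-x)|^2 \leq \sum_x \sum_{i=1}^n |c(x)-c(x^i)|^2.
\end{equation}

\begin{lemma} \label{lem:cube}
    Every Gaussian extension \( \eta \) of \( \xi^n \) to \( T_n \) with continuous sample paths satisfies
    \begin{equation*}
        2\,\E \osc_\lambda(\eta) + \sqrt{n}\,\E \osc_\delta(\eta) \geq 1.
    \end{equation*}
\end{lemma}
\begin{proof}
    The coordinates of \( g \) are linear combinations of values of \( \xi^n \).
    Forming the same combinations of values of \( \eta \), we may assume that \( g \) and \( \eta \) are jointly Gaussian and that \( \eta = \xi^n \) almost surely at each point of \( S_n \).
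    For \( z \in V \), define
    \begin{equation*}
        c(z) = \int_{O(n)} U^{\mathsf{T}} \, \E[\eta(U,z)g] \, dU \in \R^n,
    \end{equation*}
    where \( dU \) is the normalized Haar measure.
    The integrand is continuous because a Gaussian process with continuous sample paths is continuous in mean square.
    Note that \( c(\bar{x}) = x/n \).

    Let \( z \) and \( z' \) be joined by an edge of length \( r \).
    Set \( \zeta(U) = \eta(U,z)-\eta(U,z') \) and \( m(U) = \E[\zeta(U)g] \), so that \( \E[\zeta(U) \mid g] = \langle m(U),g \rangle \).
    For a unit vector \( v \), the vector \( g \) has the distribution of \( |g|Uv \), where \( U \) is Haar distributed and independent of \( g \).
    By Jensen's inequality,
    \begin{equation*}
        \E \osc_r(\eta) \geq \E \sup_{U} \langle m(U),g \rangle
        \geq \E|g| \int_{O(n)} \langle m(U),Uv \rangle \, dU
        = \E|g| \, \langle c(z)-c(z'),v \rangle.
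    \end{equation*}
    Since \( \E|g| \geq \sqrt{n}/2 \), we conclude that \( |c(z)-c(z')| \leq 2n^{-1/2}\,\E\osc_r(\eta) \).
    By \eqref{eq:Enflo}, some \( x \in \{-1,1\}^n \) satisfies \( |c(x)-c(-x)| \leq 2\,\E\osc_\delta(\eta) \).
    Therefore
    \begin{equation*}
        \frac{2}{\sqrt{n}} = |c(\bar{x}) - c(\overline{-x})| \leq \frac{4}{\sqrt{n}}\,\E\osc_\lambda(\eta) + 2\,\E\osc_\delta(\eta). \qedhere
    \end{equation*}
\end{proof}

\begin{remark} \label{rem:modulus}
    Suppose that Theorem~\ref{thm:extension} holds with a function \( \varpi(r) \), tending to zero with \( r \), in place of \( C\sqrt{r}\log^6(e/r) \).
    Fix \( \lambda \) with \( \varpi(\lambda) \leq 1/8 \), and apply Lemma~\ref{lem:cube} with \( \delta = r \) and \( n = \lceil 1/(\lambda r) \rceil \).
    Since \( \E\|\xi^n\|_1 \leq 2 \), we obtain \( \varpi(r) \geq 1/(4\sqrt{n}) \geq \sqrt{\lambda r/32} \).
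\end{remark}

\begin{theorem} \label{thm:sharpness}
    There are a compact metric space \( T \) of diameter at most one, a closed subset \( S \), and a centered Gaussian process \( \xi \) with sample paths in \( C^{0,1}(S) \) such that
    \begin{enumerate}
        \item no Gaussian extension of \( \xi \) has sample paths in \( C^{0,\alpha}(T) \) for any \( \alpha > 1/2 \);
        \item there is no bounded linear extension operator \( C^{0,1}(S) \to C^{0,\alpha}(T) \) for any \( \alpha > 0 \).
    \end{enumerate}
\end{theorem}
\begin{proof}
    For \( n \geq 16 \), let
    \begin{equation*}
        \epsilon_n = \frac{1}{\log\log n}, \qquad \lambda_n = \frac{1}{\log n}, \qquad \delta_n = \frac{e^{\sqrt{\log n}}}{n}.
    \end{equation*}
    These numbers lie in \( (0,1] \) and \( n\lambda_n\delta_n \geq 1 \).
    Let \( T \) be the disjoint union of a point \( o \) and the corresponding spaces \( T_n \) of Example~\ref{ex:cube}.
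    Define the distance to be \( \epsilon_n d_n \) within \( T_n \), to be \( \max\{\epsilon_m,\epsilon_n\} \) between different pieces \( T_m \) and \( T_n \), and to be \( \epsilon_n \) between \( T_n \) and \( o \).
    Then \( T \) is compact, and \( S = \{o\} \cup \bigcup_n S_n \) is closed.

    Set \( \xi_o = 0 \) and \( \xi = \epsilon_n\xi^n \) on \( S_n \), where \( \xi^n \) is built from the vector \( g^{(n)} \) of the first \( n \) terms of one sequence of independent standard Gaussian variables.
    Then \( \|\xi\|_1 \leq 2\sup_n |g^{(n)}|/\sqrt{n} \), which is almost surely finite by the law of large numbers.
    We redefine \( \xi \) to be zero on the exceptional set.

    \smallskip
    (1)
    Suppose that a Gaussian extension \( \eta \) has sample paths in \( C^{0,\alpha}(T) \).
    Then \( \E\|\eta\|_\alpha < \infty \) by Fernique's theorem.
    Lemma~\ref{lem:cube}, applied to \( \eta/\epsilon_n \) on \( T_n \), gives
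    \begin{equation*}
        \epsilon_n \leq \left( 2\lambda_n^\alpha + \sqrt{n}\,\delta_n^\alpha \right) \E\|\eta\|_\alpha.
    \end{equation*}
    For \( \alpha > 1/2 \) this fails when \( n \) is large.

    \smallskip
    (2)
    Suppose that \( P \) is such an operator.
    Fix \( q > 1/\alpha \) with conjugate exponent \( q' \), and take \( n \) so large that \( \lambda_n^{1-q} \leq n\delta_n \).
    For \( b \in \R^n \), let \( y_b(U,\bar{x}) = \epsilon_n n^{-1/q} \langle b,x \rangle \) on \( S_n \), and let \( y_b \) vanish on the rest of \( S \).
    Because
    \begin{equation*}
        (k/n)^{1/q} \leq \lambda_n + \lambda_n^{1-q}k/n \leq \lambda_n + k\delta_n,
    \end{equation*}
    H\"older's inequality shows that \( \|y_b\|_1 \leq 2 \) whenever \( \sum_i |b_i|^{q'} \leq 1 \).
    By linearity, there are vectors \( c(x) \in \R^n \) with \( (Py_b)(I,x) = \epsilon_n n^{-1/q}\langle b,c(x) \rangle \) for all \( b \).
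    Taking first \( b = n^{-1/q'}x \) and then the \( i \)th coordinate vector, we find that
    \begin{equation*}
        \epsilon_n \left| 1 - \frac{\langle x,c(x) \rangle}{n} \right| \leq 2\|P\|\lambda_n^\alpha
        \qquad \text{and} \qquad
        \epsilon_n |c_i(x)-c_i(x^i)| \leq 2\|P\| n^{1/q}\delta_n^\alpha.
    \end{equation*}
    The functions \( x_i c_i(x) \) and \( x_i(c_i(x)-c_i(x^i))/2 \) have the same average over the cube.
    Averaging therefore gives \( \epsilon_n \leq \|P\|(2\lambda_n^\alpha + n^{1/q}\delta_n^\alpha) \), which fails when \( n \) is large.
\end{proof}

\begin{remark} \label{rem:radonifying}
    The two theorems can be stated within the separable setting of \cite{karvonen2026}.
    For compact \( T \) and \( \alpha < 1 \), the functions with \( \osc_r(x) = o(r^\alpha) \) form a separable closed subspace \( X_\alpha \) of \( C^{0,\alpha}(T) \), and \( C^{0,1}(S) \subseteq X_\alpha(S) \) by McShane's theorem.
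    Let \( \xi \) have Lipschitz sample paths and covariance function \( K \), with reproducing kernel Hilbert space \( H(K) \).
    By \cite[Theorem~1.1]{karvonen2026}, the embedding \( H(K) \to X_\alpha(S) \) is \( \gamma \)-radonifying for every \( \alpha < 1 \).
    A positive-definite extension \( \widetilde{K} \) of \( K \) to \( T \times T \) with a \( \gamma \)-radonifying embedding \( H(\widetilde{K}) \to X_\alpha \) always exists if \( \alpha < 1/2 \), and need not exist if \( \alpha > 1/2 \).
    In particular, the first question in the introduction has a negative answer even for separable spaces.
\end{remark}

Theorem~\ref{thm:extension} places no condition on the geometry of \( T \), so we are free to change the metric.
The metric \( d^\beta \) shows that a Gaussian process with \( \beta \)-H\"older sample paths has a Gaussian extension with \( \alpha \)-H\"older sample paths for all \( \alpha < \beta/2 \); we make no claim of optimality for \( \beta < 1 \).
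Another choice bounds the loss of regularity in a general reproducing kernel Banach space.
Here \( \delta_t \in X^* \) denotes evaluation at \( t \).

\begin{corollary} \label{cor:rkbs}
    Let \( X \subseteq \R^T \) be a reproducing kernel Banach space for which \( t \mapsto \delta_t \) is injective with bounded and norm separable range.
    Then every centered Gaussian process with sample paths in \( X(S) \) has a Gaussian extension whose sample paths are \( \alpha \)-H\"older, for all \( \alpha < 1/2 \), with respect to \( d_X(t,t') = \min\{1,\|\delta_t-\delta_{t'}\|_{X^*}\} \).
\end{corollary}
\begin{proof}
    The space \( (T,d_X) \) is separable, and every function in \( X \) is Lipschitz on it.
    Hence Theorem~\ref{thm:extension} applies.
\end{proof}

Our last consequence is the Gaussian counterpart of Kat\v{e}tov's theorem~\cite{katetov1951} on the extension of bounded uniformly continuous functions.

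\begin{corollary} \label{cor:Katetov}
    Let \( S \) be a non-empty subset of a separable metric space \( (T,d) \).
    Every centered Gaussian process \( \xi \) over \( S \) with bounded uniformly continuous sample paths has a Gaussian extension to \( T \) with bounded uniformly continuous sample paths.
\end{corollary}
\begin{proof}
    By Fernique's theorem and dominated convergence, there is a strictly decreasing sequence \( r_n \to 0 \) with \( \E\osc_{r_n}(\xi) \leq 4^{-n} \).
    The metric \( d' = \sum_{n \geq 1} 2^{-n}\min\{1,d/r_n\} \) is bounded by one and uniformly equivalent to \( d \).
    It equals one if \( d \geq r_1 \), and it is at least \( 2^{-n} \) if \( r_{n+1} \leq d < r_n \).
    Hence the Lipschitz norm of \( \xi \) with respect to \( d' \) is at most \( 2\sup_s|\xi_s| + \sum_n 2^n\osc_{r_n}(\xi) \), which is almost surely finite.
    Set \( \xi = 0 \) on the exceptional set and apply Theorem~\ref{thm:extension} to \( (T,d') \).
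\end{proof}

\end{document}
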